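# Stochastic differential switching games in infinite horizon: the discount threshold for finite switching costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a zero-sum switching game in infinite horizon with Lipschitz data and constant switching costs that satisfy the strict triangle inequality and have no free loop. The discount rate $r$ exceeds the one-sided Lipschitz constant $\rho$ of the dynamics. If $r>2\rho$, we prove that the optimal feedback play has finite expected switching costs and that the value is locally Lipschitz in the costs. The factor $2$ cannot be lowered. For every $r\in(\rho,2\rho)$ and all two-regime costs with round-trip ratio in $[1/2,2]\setminus\{1\}$, we construct a game with linear dynamics and a smooth bounded value in which this play costs both players an infinite discounted amount almost surely. Its value has an infinite one-sided derivative in the costs. For bounded running payoffs and $\rho<r<2\rho$, the value is locally Hölder in the costs of every order below $r/(2\rho)$, and no order above $r/(2\rho)$ holds in general.

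**AMS subject classifications:** 49N70, 49L25, 60H30, 91A15, 93E20

**Keywords:** switching game, verification theorem, switching costs, no free loop property, quasi-variational inequality

## 1 Introduction

Differential games with switching controls were studied by Yong [12], and the related elliptic systems by Ishii and Koike [8]. Tang and Hou [11] treated the stochastic game in finite horizon. Hu and Tang [7] and Djehiche, Hamadène, Morlais and Zhao [1] approached it through reflected backward equations.

El Asri and Mazid [2] considered the infinite horizon. Players I and II choose regimes $i_t$ and $j_t$, and the state satisfies
$$dX_t=b^{i_tj_t}(X_t)\,dt+\sigma^{i_tj_t}(X_t)\,dW_t,\qquad X_0=x.$$
Player I switches to $\xi_n$ at time $\tau_n$, and player II switches to $\eta_n$ at time $\tau'_n$. The first maximizes, and the second minimizes,
$$J=\mathbb E\Big[\int_0^\infty e^{-rt}f^{i_tj_t}(X_t)\,dt-\sum_{n\ge1}e^{-r\tau_n}C(\xi_{n-1},\xi_n)+\sum_{n\ge1}e^{-r\tau'_n}\chi(\eta_{n-1},\eta_n)\Big].\tag{1.1}$$
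For $r$ above a growth rate $\rho$ of the dynamics, and in the absence of free loops, [2] identifies the value with the unique viscosity solution of linear growth of
$$\max\Big\{\min\big[rV^{ij}-\mathcal A^{ij}V^{ij}-f^{ij};\ V^{ij}-M^{ij}[V]\big];\ V^{ij}-N^{ij}[V]\Big\}=0.\tag{1.2}$$
Here $\mathcal A^{ij}$ is the generator in regimes $(i,j)$, and
$$M^{ij}[V]=\max_{k\ne i}\{V^{kj}-C(i,k)\},\qquad N^{ij}[V]=\min_{l\ne j}\{V^{il}+\chi(j,l)\}.$$
In the feedback play, each player switches when $V$ reaches his obstacle. Theorem 4 of [2] states that this play has payoff $V$, provided that $V$ is a classical solution and each player's switching times increase strictly to infinity.

This raises the question whether the two series in (1.1) are finite. A single controller never spends more than the running payoff can return. In a game each payment is income for the opponent, so this reasoning bounds only the difference of the series.

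The closest work is that of Hamadène, Martyr and Moriarty [5], in finite horizon with an uncontrolled state. They prove square integrability of the net payments of the optimal pair, and of a player's own costs when the opponent's costs are square integrable. Hamadène and Mu [6] emphasize the same admissibility problem in a game with a shared regime. Explicit solutions are given by El Asri and Paka [3, 4], and [3] takes integrability of both series as a hypothesis.

Our objective is to find how much discounting makes both series finite. Under the assumptions of Section 2, the threshold is $2\rho$.

* If $r>2\rho$, the verification theorem holds with integrable series and with no smoothness or admissibility hypothesis (Theorem 3). The value is then locally Lipschitz in the costs (Theorem 2).
* If $\rho<r<2\rho$, both conclusions can fail, with two regimes and a smooth value. This happens for all costs with round-trip ratio in $[1/2,2]\setminus\{1\}$, including irrational ratios (Theorem 4).
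* For bounded $f$ and $\rho<r<2\rho$, the critical Hölder exponent of the value in the costs is $r/(2\rho)$ (Theorems 2 and 5).

When the dynamics do not depend on the regimes, $r>\rho$ already gives finite costs (Theorem 3). In our examples the players control the volatility. The state then remembers their recent moves and prescribes an endless exchange whose payments nearly cancel. We do not settle finiteness of the costs at $r=2\rho$, or for two-regime ratios outside $[1/2,2]$ when $r<2\rho$.

Section 2 contains the assumptions, and Section 3 describes the game and counts its switches. Section 4 constructs the solution of (1.2). Section 5 proves uniqueness and stability, Section 6 gives the verification theorem, and Section 7 presents the examples.

## 2 Assumptions and problem formulation

Let $\mathcal I=\{1,\dots,q\}$ with $q\ge2$. Elements of $\Gamma=\mathcal I\times\mathcal I$ are called *cells*. A *move* is a pair $(c,c')$ of cells that differ in exactly one coordinate. The move $(i,j)\to(k,j)$ belongs to I and has payment $p(c,c')=-C(i,k)$. The move $(i,j)\to(i,l)$ belongs to II and has payment $p(c,c')=\chi(j,l)$. We keep the labels of [2] for the assumptions.

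**[H1]** The maps $b^c:\mathbb R^m\to\mathbb R^m$ and $\sigma^c:\mathbb R^m\to\mathbb R^{m\times d}$ are Lipschitz. We fix $\rho>0$ such that, with the Frobenius norm on matrices,
$$2\langle x-y,b^c(x)-b^c(y)\rangle+|\sigma^c(x)-\sigma^c(y)|^2\le2\rho|x-y|^2\tag{2.1}$$
for all $c,x,y$, and we assume $r>\rho$.

**[H2]** The functions $f^c$ are Lipschitz.

**[H3]** The costs are constants, $C(i,i)=0$, and $C(i,k)<C(i,j)+C(j,k)$ for $j\ne i,k$. The same holds for $\chi$.

**[H5]** The payments along any cycle of moves through distinct cells have nonzero sum. We write $\gamma>0$ for the least absolute value of these sums.

These assumptions are in force throughout. The letter $K$ denotes constants that may change from line to line.

**Remark 1.** The constant $\rho$ is unspecified in [2]. Condition (2.1) gives the constant produced by the Itô and Gronwall argument of [2, Lemma 2]. We state [H5] as in [5], while the wording in [2] also allows repeated cells. Remark 2 shows that our negative results persist under that stronger condition.

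For $v\in\mathbb R^\Gamma$, the *slack* of $(c,c')$ is $v^c-v^{c'}-p(c,c')$ if the move belongs to I, and the opposite number if it belongs to II. A move is *tight* when its slack is zero. All slacks are nonnegative exactly on
$$\mathcal K=\{v:\ M^c[v]\le v^c\le N^c[v]\ \text{ for all }c\}.$$
This closed convex set contains $\bar v^{ij}=\chi(j,1)-C(i,1)$, and the differences $v^c-v^{c'}$ are bounded on it. By [H3], if $v\in\mathcal K$, then
$$\text{two moves }(c,c'),\ (c',c'')\text{ of the same player cannot both be tight.}\tag{2.2}$$

**Definition 1.** A Lipschitz map $V:\mathbb R^m\to\mathcal K$ is a *solution* of (1.2) if the following holds for all $c$ and $x$. When $X$ starts at $x$ and the cell is held at $c$, the process
$$e^{-rt}V^c(X_t)+\int_0^te^{-rs}f^c(X_s)\,ds\tag{2.3}$$
is a supermartingale until $X$ hits $\{V^c=N^c[V]\}$, and a submartingale until $X$ hits $\{V^c=M^c[V]\}$.

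By Itô's formula, a Lipschitz classical solution with values in $\mathcal K$ is a solution, and a solution is a viscosity solution. It is therefore the value function of [2, Corollary 1]. Our proofs do not use this identification: we prove existence and uniqueness directly, and show that each player can guarantee $V$.

## 3 The zero-sum switching game

### 3.1 Setting of the problem

We use the completed filtration of the Brownian motion $W$.

**Definition 2.** A *play* from $(x,c_0)$ consists of stopping times $0=\theta_0\le\theta_1\le\cdots\le\infty$ tending to infinity, and $\mathcal F_{\theta_k}$-measurable cells $c_k$, such that $(c_{k-1},c_k)$ is a move when $\theta_k<\infty$. The current cell is $c(t)=c_k$ on $[\theta_k,\theta_{k+1})$.

A pair of switching controls gives a play by listing its moves in order of time. Put
$$\Sigma_t=\sum_{k\ge1,\ \theta_k\le t}e^{-r\theta_k},\qquad G_t=\int_0^te^{-rs}f^{c(s)}(X_s)\,ds+\sum_{k\ge1,\ \theta_k\le t}e^{-r\theta_k}p(c_{k-1},c_k).$$
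Write $\Sigma=\Sigma^{I}+\Sigma^{II}$ according to the owner of each move. A play has *finite cost* if $\mathbb E\Sigma_\infty<\infty$. In that case $J=\mathbb EG_\infty$.

Let $\varphi(j)=q^{-1}\sum_l\chi(j,l)$. By [H3], there is $k_0>0$ with $\chi(j,l)\ge k_0+\varphi(j)-\varphi(l)$ for $j\ne l$. Summation by parts gives
$$\sum_{\tau'_n\le t}e^{-r\tau'_n}\chi(\eta_{n-1},\eta_n)\ge k_0\Sigma^{II}_t-K,\tag{3.1}$$
and similarly for I. Thus finite cost is equivalent to integrability of both series in (1.1), even for signed costs.

**Definition 3.** A player *follows* $V$ if each of his moves is tight for $V$ at the state where it is made, and if, for $\theta_k\le t<\theta_{k+1}$, he has no move from $c_k$ that is tight for $V(X_t)$.

### 3.2 Preliminary results

**Lemma 1.** *Let $\bar\rho\in(\rho,r)$. There is $A\ge1$ such that, with $\Phi(x)=A+|x|^2$, the process $e^{-2a\bar\rho t}\Phi(X_t)^a$ is a supermartingale for every play and every $a\in(0,1]$. For a fixed cell, $\mathbb E|X^x_t-X^y_t|\le e^{\rho t}|x-y|$.*

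*Proof.* By [H1],
$$2\langle x,b^c(x)\rangle+|\sigma^c(x)|^2\le2\rho|x|^2+K(1+|x|)\le2\bar\rho\,\Phi(x)$$
for large $A$. Itô's formula gives the case $a=1$, and Jensen's inequality gives the others. For the last assertion, apply Itô's formula and (2.1) to $|X^x-X^y|^2$. $\Box$

We may take $\bar\rho$ as close to $\rho$ as needed. We also use the standard bound on $\mathbb E\sup_{t\le T}|X_t|^2$, which is uniform over plays.

**Lemma 2.** *Suppose that II follows a solution $V$. If $\tau$ is a bounded stopping time with $\mathbb E\Sigma_\tau<\infty$, then*
$$V^{c_0}(x)\ge\mathbb E\big[G_\tau+e^{-r\tau}V^{c(\tau)}(X_\tau)\big].$$
*The reverse inequality holds if I follows $V$.*

*Proof.* Consider $G_t+e^{-rt}V^{c(t)}(X_t)$. Between consecutive moves it is a supermartingale, by Definition 1 and the strong Markov property. A move of I lowers it by the discounted slack, and a move of II leaves it unchanged. Apply optional sampling over the first $k$ moves, and let $k\to\infty$ by dominated convergence. The other case is symmetric. $\Box$

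Now let $V$ and $V'$ be solutions for the same $b,\sigma,f,r$, with payments $p$ and $p'$. Assume
$$\max|p-p'|\le\varepsilon\le\gamma/(2q^2),\tag{3.2}$$
where $\gamma$ refers to either of the two cost systems. Call a move of I *good* if it is tight for $V$ when made, and a move of II *good* if it is tight for $V'$ when made. Let $\Sigma^{\rm bad}$ be the part of $\Sigma$ due to the other moves.

**Lemma 3.** *(i) There cannot be $q^2$ consecutive good moves during which all the differences $(V^c-V^{c'})(X)$ and $(V'^c-V'^{c'})(X)$ oscillate by at most $\gamma/(4q^2)$.*

*(ii) For every bounded stopping time $\tau$,*
$$\mathbb E\Sigma_\tau\le K\Big(1+\mathbb E\int_0^\tau e^{-rt}\Phi(X_t)\,dt+\mathbb E\Sigma^{\rm bad}_\tau\Big).\tag{3.3}$$
*The constant depends on $V,V'$ only through a common Lipschitz constant $L>0$ of their components.*

*Proof.* (i) Such a string contains a cycle through distinct cells. For each of its moves, at the state where it is made,
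$$p(c,c')+V^{c'}-V^c\ge0,\qquad p'(c,c')+V'^{c'}-V'^c\le0.$$
Evaluate all differences at one of these states and sum along the cycle. This gives $\sum p\ge-\gamma/4$ and $\sum p'\le\gamma/4$. The two sums differ by at most $\gamma/2$, so both have absolute value at most $3\gamma/4$. This contradicts [H5].

(ii) Put $d_0=\gamma/(16q^2L)$, $S_0=0$, and
$$S_{n+1}=\inf\{t>S_n:|X_t-X_{S_n}|=d_0\}\wedge(S_n+1).$$
If $N$ of the moves in $[S_n,S_{n+1})\cap[0,\tau]$ are bad, then by (i) this interval contains at most $q^2(1+N)$ moves. Hence
$$\Sigma_\tau\le q^2\sum_{S_n\le\tau}e^{-rS_n}+q^2e^r\Sigma^{\rm bad}_\tau.$$
Moreover,
$$\mathbf 1_{\{S_{n+1}\le\tau\}}\le d_0^{-2}|X_{S_{n+1}\wedge\tau}-X_{S_n\wedge\tau}|^2+(S_{n+1}\wedge\tau-S_n\wedge\tau).$$
By Itô's formula and $2d_0|b^c|+|\sigma^c|^2\le K\Phi$, the conditional expectation of the right side given $\mathcal F_{S_n}$ is at most that of $K\int_{S_n\wedge\tau}^{S_{n+1}\wedge\tau}\Phi(X_t)\,dt$. Multiply by $e^{-rS_n}$ and sum. $\Box$

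A player follows his solution by making a tight move as soon as one is available, with ties resolved in a fixed order. The resulting times do not accumulate if the opponent does the same, or if the opponent's own times do not accumulate. Indeed, $X$ would converge at a finite accumulation time and all late moves would be good, contrary to (i). In particular, there is a play in which I follows $V$ and II follows $V'$.

## 4 Isaacs' system of quasi-variational inequalities

We begin with a finite-dimensional lemma. Its second step is the usual loop argument, as in [2, Lemma 4].

**Lemma 4.** *For each $u\in\mathbb R^\Gamma$ there is a unique $v=\Pi(u)\in\mathcal K$ such that, for all $c$,*
$$v^c>u^c\ \Rightarrow\ v^c=M^c[v],\qquad v^c<u^c\ \Rightarrow\ v^c=N^c[v].\tag{4.1}$$
*The map $\Pi$ fixes $\mathcal K$ pointwise and is nonexpansive in the maximum norm.*

*Proof.* **Step 1.** The set of $v\in\mathcal K$ satisfying the second implication is closed. It contains $\bar v$ plus any large constant. It is bounded below, because by (2.2) some cell has no tight move of II. Choose $v$ in this set with minimal coordinate sum.

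Suppose that $v^c>u^c$ and $v^c>M^c[v]$ for some $c=(i,j)$. Let $D$ consist of $c$ and the cells from which II has a tight move to $c$. By (2.2), no tight move of II enters $D$ from outside.

No tight move of I starts in $D$ either. Indeed, if $(i,l)\in D\setminus\{c\}$ and $v^{il}=v^{kl}-C(i,k)$ with $k\ne i$, then
$$v^{kj}\ge v^{kl}-\chi(l,j)=v^{ij}+C(i,k),$$
contrary to $v^c>M^c[v]$.

We may therefore lower all coordinates in $D$ by a small constant and remain in $\mathcal K$. Tight moves of II that end in $c$, or that avoid $D$, stay tight. So the second implication is preserved, which contradicts minimality.

**Step 2.** Let $v,v'$ satisfy (4.1) for $u,u'$, and suppose $\max(v-v')>\max(u-u')$. At a cell $c$ maximizing $v-v'$, either $v^c>u^c$ or $v'^c<u'^c$. Thus some move from $c$ is a move of I tight for $v$, or a move of II tight for $v'$. In both cases the constraints on the other vector show that the endpoint also maximizes $v-v'$, and that the move is tight for both vectors.

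Repeating this produces a cycle of moves tight for $v$. Its payments sum to zero, contrary to [H5]. Hence $\max(v-v')\le\max(u-u')$, and the remaining assertions follow. $\Box$

**Theorem 1.** *System (1.2) has a solution $V$ whose components have Lipschitz constant at most $L=\max_c\operatorname{Lip}(f^c)/(r-\rho)$. If $f$ is bounded, then $V$ is bounded, locally uniformly in the costs. If $b^c$ and $\sigma^c$ do not depend on $c$, then for some $K$ the processes*
$$\pm V^c(X_t)+K\int_0^t\Phi(X_s)^{1/2}ds\tag{4.2}$$
*are submartingales.*

*Proof.* For $h=2^{-n}$ and $v:\mathbb R^m\to\mathbb R^\Gamma$, put
$$(P_hv)^c(x)=\mathbb E\Big[\int_0^he^{-rs}f^c(X_s)\,ds+e^{-rh}v^c(X_h)\Big],$$
with the cell held at $c$. By Lemmas 1 and 4, $\Pi P_h$ preserves the families of $L$-Lipschitz functions. It contracts the norm $\sup|v|/\Phi^{1/2}$ by the factor $e^{-(r-\bar\rho)h}$. Let $V_h$ be its fixed point.

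Since $|\Pi P_h\bar v-\bar v|\le Kh\Phi^{1/2}$, we have $|V_h|\le K\Phi^{1/2}$ uniformly in $h$. For bounded $f$, the same argument in the supremum norm gives $|V_h-\bar v|\le\|f\|_\infty/r+|\bar v|$. A subsequence converges locally uniformly to a map $V$ with values in $\mathcal K$.

Let $O$ be a bounded open set with closure in $\{V^c<N^c[V]\}$, and let $\tau_O$ be its exit time. For small $h$ in the subsequence, (4.1) gives $V_h^c\ge(P_hV_h)^c$ on $O$. So (2.3), with $V_h$ in place of $V$, is a discrete supermartingale up to the first multiple of $h$ that is at least $\tau_O$. Letting $h\to0$, the expectation of (2.3) at $t\wedge\tau_O$ is at most $V^c(x)$. Exhausting $\{V^c<N^c[V]\}$ and using the Markov property gives the supermartingale condition. The submartingale condition is symmetric.

Finally, suppose that the dynamics are common to all cells. By convexity, $\mathbb EV_h(X_h)\in\mathcal K$, so this vector is fixed by $\Pi$. It differs from $P_hV_h(x)$ by at most $Kh\Phi(x)^{1/2}$. Lemma 4 gives
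$$|V_h(x)-\mathbb EV_h(X_h)|\le Kh\Phi(x)^{1/2}.$$
Summing along the time grid and letting $h\to0$ proves (4.2). $\Box$

## 5 Uniqueness and dependence on the switching costs

**Theorem 2.** *The solution $V$ is unique. Let $V'$ be the solution for another cost system satisfying [H3] and (3.2). The following bounds hold with $K$ independent of $x$, $\varepsilon$ and the second system.*

*(i) If $r>2\rho$, then $|V(x)-V'(x)|\le K\varepsilon(1+|x|^2)$.*

*(ii) If $f$ is bounded, $0<a\le1$ and $a<r/(2\rho)$, then $|V(x)-V'(x)|\le K\varepsilon^a(1+|x|^2)^a$.*

*Proof.* By (3.2), the second system satisfies [H5]. Let I follow $V$ and II follow $V'$. All moves are good, and the two gains up to a time $\tau$ differ by at most $\varepsilon\Sigma_\tau$. For bounded $\tau$, Lemmas 2 and 3 give
$$(V-V')^{c_0}(x)\le K\varepsilon\Big(1+\mathbb E\int_0^\tau e^{-rt}\Phi(X_t)\,dt\Big)+\mathbb E\big[e^{-r\tau}|V-V'|(X_\tau)\big].\tag{5.1}$$
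The same argument applies with $V$ and $V'$ exchanged.

For $\tau=T\to\infty$, the last term tends to zero by Lemma 1. Taking $\varepsilon=0$ proves uniqueness, so $V$ and $V'$ have the bounds of Theorem 1. Taking $2\bar\rho<r$ proves (i).

For (ii), take $2a\bar\rho<r$ and $\tau_\varepsilon=\inf\{t:\varepsilon\Phi(X_t)\ge1\}$. Before $\tau_\varepsilon$ we have $\varepsilon\Phi\le(\varepsilon\Phi)^a$. By Lemma 1,
$$\varepsilon\,\mathbb E\int_0^{\tau_\varepsilon}e^{-rt}\Phi(X_t)\,dt\le\frac{(\varepsilon\Phi(x))^a}{r-2a\bar\rho},\qquad \mathbb Ee^{-r\tau_\varepsilon}\le(\varepsilon\Phi(x))^a.$$
Use (5.1) with $\tau=T\wedge\tau_\varepsilon$ and let $T\to\infty$, recalling that $V$ and $V'$ are bounded. $\Box$

## 6 A verification theorem

Part (i) below adapts the argument of [5, Lemma 3.5]. Part (ii) concerns the feedback play itself.

**Theorem 3.** *(i) If II follows $V$ and $\mathbb E\Sigma^I_\infty<\infty$, then the play has finite cost and $J\le V^{c_0}(x)$. If I follows $V$ and $\mathbb E\Sigma^{II}_\infty<\infty$, then it has finite cost and $J\ge V^{c_0}(x)$.*

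*(ii) Suppose that $r>2\rho$, or that $b^c,\sigma^c$ do not depend on $c$. Then every play in which both players follow $V$ has finite cost and satisfies $J=V^{c_0}(x)$.*

*Proof.* (i) Consider the first assertion. By (3.3) with $V'=V$, we have $\mathbb E\Sigma_T<\infty$. Lemmas 1 and 2 bound $\mathbb EG_T$ from above, uniformly in $T$. The running payoff and the payments of I are integrable, so (3.1) bounds $\mathbb E\Sigma^{II}_T$ uniformly. Now let $T\to\infty$ in Lemma 2. The second assertion is symmetric.

(ii) By (i), it suffices to prove finite cost. For $r>2\rho$ this follows from (3.3) and Lemma 1.

For common dynamics, consider the bounded continuous process $D_t=((V^c-V^{c'})(X_t))_{c,c'}$. Define $S_n$ as in Lemma 3, with $D$ in place of $X$ and $\gamma/(8q^2)$ in place of $d_0$. Lemma 3(i) gives $\Sigma_\infty\le q^2\sum_ne^{-rS_n}$. With $\Delta_n=D_{S_{n+1}}-D_{S_n}$,
$$1\le K|\Delta_n|^2+S_{n+1}-S_n,\qquad |\Delta_n|^2=|D_{S_{n+1}}|^2-|D_{S_n}|^2-2\langle D_{S_n},\Delta_n\rangle.$$
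Multiply by $e^{-rS_n}$, sum, and take expectations. The differences of squares contribute at most a constant, by summation by parts. The conditional means of $\Delta_n$ are controlled by (4.2). Therefore
$$\mathbb E\sum_ne^{-rS_n}\le K\Big(1+\mathbb E\int_0^\infty e^{-rt}\Phi(X_t)^{1/2}dt\Big)<\infty.\qquad\Box$$

## 7 Examples with two regimes

From now on $q=2$, and we view $\Gamma$ as the vertices of a square. Put
$$C=\tfrac12\big(C(1,2)+C(2,1)\big),\qquad\chi=\tfrac12\big(\chi(1,2)+\chi(2,1)\big).$$
Conditions [H3] and [H5] say that $C,\chi>0$ and $C\ne\chi$.

### 7.1 Infinite switching costs

**Theorem 4.** *Let $0<\rho<r<2\rho$, and fix costs with $C,\chi>0$ and $C/\chi\in[1/2,2]\setminus\{1\}$. There is a game with $m=5$, $d=1$, linear coefficients satisfying (2.1), and smooth bounded Lipschitz $f$, whose solution $V$ is smooth, bounded and classical. From a suitable state $x_0$ and the cell $(1,1)$, the following hold.*

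*(i) There is exactly one play in which both players follow $V$. Its switching times increase strictly to infinity, and both series in (1.1) diverge to $+\infty$ almost surely.*

*(ii) For each $H<\infty$ there is $\delta>0$ such that $J\ge V^{11}(x_0)+\delta$ whenever I follows $V$ and $\mathbb E\Sigma^{II}_\infty\le H$. Likewise $J\le V^{11}(x_0)-\delta$ whenever II follows $V$ and $\mathbb E\Sigma^I_\infty\le H$.*

*(iii) Let $V_\varepsilon$ be the solution when both costs of II are raised by $\varepsilon$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{V_\varepsilon^{11}(x_0)-V^{11}(x_0)}{\varepsilon}=+\infty.$$
*If the costs of I are raised instead, the limit is $-\infty$.*

We first fix the dynamics. Choose $\lambda\in[r/2,\rho)$ and $\kappa=\sqrt{2(\rho-\lambda)}$. The state is $X=(Y,Z)\in\mathbb R^\Gamma\times\mathbb R$, with
$$dY^c_t=\kappa Z_t\mathbf 1_{\{c(t)=c\}}\,dW_t,\qquad dZ_t=\lambda Z_t\,dt.$$
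Thus (2.1) holds, and
$$\mathcal A^c=\lambda z\,\partial_z+\tfrac12\kappa^2z^2\,\partial^2_{y^c}.$$
As in a lamplighter walk, each cell has a coordinate that changes only while that cell is occupied. To keep $f$ Lipschitz despite the factor $z^2$, we shall make $V^c$ almost independent of $y^c$.

The translation
$$v^{ij}\mapsto v^{ij}+(C(1,2)-C)\mathbf 1_{\{i=2\}}-(\chi(1,2)-\chi)\mathbf 1_{\{j=2\}}\tag{7.1}$$
turns the slacks for the symmetric costs $C,\chi$ into the slacks for the given costs. We may therefore assume symmetric costs while constructing $V$.

Next we prescribe the order of the moves by coding a circle rotation, as for Sturmian sequences [10]. For $k\in\mathbb Z$, let $h_k\in[0,C+\chi)$ be the residue of $kC$ modulo $C+\chi$. Then $h_{k+1}-h_k$ equals $C$ or $-\chi$. Define a walk $(w_k)_{k\in\mathbb Z}$ on $\Gamma$, with $w_0=(1,1)$, whose move $(w_k,w_{k+1})$ belongs to I in the first case and to II in the second. Then
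$$p(w_k,w_{k+1})=h_k-h_{k+1}.\tag{7.2}$$

No player moves three times in a row, because $3\min(C,\chi)\ge C+\chi$. The player with the larger cost never moves twice in a row. Hence the walk alternates between two opposite sides of the square, and each stay has two or three terms and visits both cells of its side. Any eight consecutive terms therefore contain all four cells, so
$$n(c,k):=\max\{n<k:w_n=c\}\in[k-8,k-1].$$

The next lemma stores the whole walk in the four coordinates.

**Lemma 5.** *There are a circle $\mathbb T=\mathbb R/P\mathbb Z$, pairwise disjoint closed arcs $\Lambda_n\subset\mathbb T$ of positive length for $n\ge-8$, and a Lipschitz map $U:\mathbb T^\Gamma\to\mathcal K$ with the following properties. Each $U^c$ is independent of $y^c$. For each $k\ge0$, the move $(w_k,w_{k+1})$ is tight for $U$ throughout*
$$Q_k=\prod_{c\in\Gamma}\Lambda_{n(c,k+1)}.$$

*Proof.* **Step 1. The arcs.** Define the *type* of $n$ to be $(n\bmod16,\ w_n,\dots,w_{n+8})$. Number the finitely many types, and put $\ell_n=h_n+2(C+\chi)t_n$, where $t_n$ is the number of the type of $n$. Order the indices $n\ge-8$ by $\ell_n$, breaking ties by $n$, and denote this order by $\prec$.

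Let $\Lambda_n$ be the interval of length $2^{-n}$ with left end $\ell_n+\sum_{j\prec n}2^{1-j}$. For $n\ne n'$, the distance between $\Lambda_n$ and $\Lambda_{n'}$ exceeds $|\ell_n-\ell_{n'}|$. The union of the intervals is bounded, so these distances are unchanged in $\mathbb T$ when $P$ is large. Consequently
$$\operatorname{dist}(\Lambda_n,\Lambda_{n'})\ge\begin{cases}|h_n-h_{n'}|&\text{if the types agree,}\\ C+\chi&\text{otherwise.}\end{cases}\tag{7.3}$$

**Step 2. The map.** We use a variant of McShane's extension formula [9]. For a path $\pi$ in the square, possibly with no moves, let $|\pi|$ be the sum of the costs $C$ or $\chi$ of its moves. Write $c'\notin\pi$ if $\pi$ does not visit $c'$. Set
$$U^c(y)=\inf_{k\ge0}\ \inf_{\pi:\,c\to w_k}\Big\{h_k+|\pi|+\sum_{c'\notin\pi}\operatorname{dist}\big(y^{c'},\Lambda_{n(c',k)}\big)\Big\}.$$
This function is Lipschitz and independent of $y^c$. Adding one move at the start of a path gives $|U^c-U^{c'}|\le|p(c,c')|$ for every move. So $U$ takes values in $\mathcal K$.

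We claim that, for $l\ge0$,
$$U^{w_l}(y)=h_l\quad\text{whenever }y^c\in\Lambda_{n(c,l)}\text{ for all }c\ne w_l.\tag{7.4}$$
On $Q_k$ this applies with $l=k$ and with $l=k+1$, so the lemma then follows from (7.2).

The path with no moves gives $U^{w_l}(y)\le h_l$. It remains to prove, for every $k\ge0$ and every path $\pi$ from $w_l$ to $w_k$, that
$$h_l-h_k\le|\pi|+\sum_{c\notin\pi}\operatorname{dist}\big(\Lambda_{n(c,l)},\Lambda_{n(c,k)}\big).\tag{7.5}$$

**Step 3. Proof of (7.5).** The left side is less than $C+\chi$. We may thus assume that $\pi$ uses moves of at most one player. The set $E$ of its cells is then a single cell or a side of the square. By (7.3), we may also assume that $n(c,l)$ and $n(c,k)$ have the same type for each $c\notin E$.

For these cells, the numbers $n(c,l)-n(c,k)$ are multiples of $16$ within distance $7$ of $l-k$. They therefore have a common value $s$. Put $n=\max_{c\notin E}n(c,k)$, so that $n+s=\max_{c\notin E}n(c,l)$. Both strings
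$$w_{n+1},\dots,w_k\qquad\text{and}\qquad w_{n+s+1},\dots,w_l$$
lie in $E$.

Let $k'=l-s$, which belongs to $[n+1,n+8]$. Since $n$ and $n+s$ have the same type, the second string equals $w_{n+1},\dots,w_{k'}$. In particular $w_{k'}=w_l$, and by (7.2) and (7.3),
$$h_l-h_{k'}=h_{n+s}-h_n\le\operatorname{dist}(\Lambda_{n+s},\Lambda_n).$$
This distance is one of the terms in (7.5), so it suffices to show $h_{k'}-h_k\le|\pi|$.

Between $k$ and $k'$ the walk stays in $E$. All its moves there belong to one player, so $|k-k'|\le2$. If $|k-k'|=1$, the endpoints of $\pi$ differ, and $\pi$ has at least one move of that player. If $|k-k'|=2$, its endpoints agree while $E$ has two cells, so it has at least two such moves. The inequality follows in each case, and it is trivial for $k=k'$. $\Box$

*Proof of Theorem 4.* Functions on $\mathbb T^\Gamma$ are regarded as periodic functions on $\mathbb R^\Gamma$. The proof has four steps.

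**Step 1. A smooth solution with prescribed contact sets.** Let $\Lambda_n'\subset\Lambda_n''$ be the closed arcs concentric with $\Lambda_n$, of one quarter and one half of its length. For $k\ge0$ put
$$B_k=\{y:\ y^{w_k}\in\Lambda'_k,\ \ y^c\in\Lambda''_{n(c,k)}\text{ for }c\ne w_k\},\qquad A_k=B_k\times\{z:z^2\ge k\}.$$
The boxes $Q_k$ are pairwise disjoint, and $B_k$ is a compact subset of the interior of $Q_k$.

For $n\ge0$, let $U_n$ be a mollification of $U$ with radius so small that $(w_k,w_{k+1})$ remains tight on $B_k$ for all $k\le e^{n+1}$. The maps $U_n$ are uniformly bounded and uniformly Lipschitz. They take values in $\mathcal K$, and $U_n^c$ is independent of $y^c$.

Choose a smooth $\zeta\ge0$ supported in $[-1,1]$ with $\sum_{n\in\mathbb Z}\zeta(\cdot-n)=1$, and put
$$F_0(y,z)=\sum_{n\ge0}\zeta\big(\log(1+z^2)-n\big)U_n(y).$$
Then $F_0$ is smooth and $\mathcal K$-valued, and $(w_k,w_{k+1})$ is tight for $F_0$ on $A_k$. Both $F_0^c$ and $\mathcal A^cF_0^c=\lambda z\,\partial_zF_0^c$ are bounded and Lipschitz.

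We now remove every other contact. For $p=p(w_k,w_{k+1})$, define $u_k\in\mathbb R^\Gamma$ to be $p/2$ at $w_k$ and $p/4$ at the other neighbour of $w_k$, and $-p/2$ at $w_{k+1}$ and $-p/4$ at the other neighbour of $w_{k+1}$. Since $|p|/4<\min(C,\chi)$, this vector lies in $\mathcal K$, and its only tight move is $(w_k,w_{k+1})$.

Choose smooth functions $\beta_k$ with values in $[0,1]$, supported in $Q_k\times\{z^2\ge k-1\}$, and equal to $1$ exactly on $A_k$. The sum $F_1=\sum_k\beta_ku_k$ is locally finite, with disjoint supports. Since all slacks of the zero vector are positive, $F_1$ is $\mathcal K$-valued, and its only tight moves are $(w_k,w_{k+1})$ on $A_k$. Set
$$V=(1-\mu(z))F_0+\mu(z)F_1,\qquad\mu(z)=\sum_{n\in\mathbb Z}\mu_n\zeta(z-n),\qquad 0<\mu_n\le\tfrac12.$$
Each map $\zeta(z-n)(F_1-F_0)$ is smooth with compact support in $\mathbb T^\Gamma\times\mathbb R$. We can therefore take the $\mu_n$ so small that all $V^c$ and $\mathcal A^cV^c$ are bounded and Lipschitz. Slacks are affine, so $V$ is $\mathcal K$-valued and
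$$\text{the tight moves of }V\text{ are exactly the moves }(w_k,w_{k+1})\text{ at points of }A_k,\quad k\ge0.\tag{7.6}$$
We now apply (7.1) to return to the given costs.

Choose smooth $g_k\ge0$, positive exactly on the interior of $A_k$, with $C^1$ norm at most $1$. Put
$$g^c=\sum_{k\ge0:\ w_k=c}\pm g_k,\qquad f^c=rV^c-\mathcal A^cV^c-g^c,$$
where the sign is $+$ if $(w_k,w_{k+1})$ belongs to I and $-$ otherwise. The functions $f^c$ are smooth, bounded and Lipschitz. By (7.6), $g^c>0$ only where $V^c=M^c[V]$, and $g^c<0$ only where $V^c=N^c[V]$. Hence $V$ is a classical solution of (1.2).

**Step 2. The feedback play.** Let $x_0=(y_0,1)$, where $y_0^c$ is the centre of $\Lambda_{n(c,0)}$. Then $Z_t=e^{\lambda t}$. Suppose that both players follow $V$. We show by induction that after $k$ moves the cell is $w_k$ and $Y^c_{\theta_k}\in\Lambda'_{n(c,k)}$ for all $c$.

Until the next move only $Y^{w_k}$ changes. If the state belongs to some $A_l$ with $w_l=w_k$, then $n(c,l)=n(c,k)$ for the other three cells, since the arcs are disjoint. Taking the largest of these indices gives $l=k$. By (7.6), the next move is $(w_k,w_{k+1})$, made at
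$$\theta_{k+1}=\inf\{t\ge\theta_k:\ Y^{w_k}_t\in\Lambda'_k,\ Z_t^2\ge k\}.$$
This completes the induction. We have $\theta_{k+1}>\theta_k$ because $Y^{w_k}$ starts outside $\Lambda_k$. Also $\theta_k\to\infty$, because $e^{2\lambda\theta_{k+1}}\ge k$.

The moving coordinate has the same increments as $\widetilde W_t=\kappa\int_0^tZ_s\,dW_s$. This is a Brownian motion run with the clock $\kappa^2(e^{2\lambda t}-1)/(2\lambda)$. Let $T_0=0$, and let $T_{n+1}$ be the first time after $T_n$ at which $|\widetilde W-\widetilde W_{T_n}|=P$. By the law of large numbers,
$$e^{2\lambda T_n}/n\longrightarrow2\lambda P^2/\kappa^2\qquad\text{a.s.}$$
In particular, there is a random integer $M$ with $Z^2_{T_{Mk}}\ge k$ for all $k\ge1$.

A coordinate that moves throughout $[T_n,T_{n+1}]$ covers the whole circle. So for $n\ge Mk$ each interval $(T_n,T_{n+1}]$ contains a move, unless $k$ moves have already been made. It follows that $\theta_k\le T_{(M+1)k}$ and $e^{2\lambda\theta_k}=O(k)$. Since $r\le2\lambda$,
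$$\inf_{k\ge1}k\,e^{-r\theta_k}>0\qquad\text{a.s.}$$
Each player makes at least one of any three consecutive moves. Thus $\Sigma^I_\infty=\Sigma^{II}_\infty=\infty$, and (3.1) proves (i).

**Step 3. Nearly optimal plays are expensive.** For an arbitrary play from $(x_0,(1,1))$, let $R^I_T$ be the sum of the discounted $V$-slacks of I's moves up to $T$, plus $\int_0^Te^{-rt}(g^{c(t)})^+(X_t)\,dt$. Define $R^{II}_T$ in the same way, with II's moves and the negative part of $g$. A player who follows $V$ has $R=0$. If $\mathbb E\Sigma_T<\infty$, Itô's formula gives
$$\mathbb E\big[G_T+e^{-rT}V^{c(T)}(X_T)\big]=V^{11}(x_0)-\mathbb ER^I_T+\mathbb ER^{II}_T.\tag{7.7}$$
We claim that, along any sequence of plays,
$$\mathbb E(R^I_\infty+R^{II}_\infty)\to0\quad\Longrightarrow\quad\mathbb E\Sigma^I_\infty\to\infty\ \text{ and }\ \mathbb E\Sigma^{II}_\infty\to\infty.\tag{7.8}$$

By passing to subsequences, we may assume $R^I_\infty+R^{II}_\infty\to0$ almost surely. Keep the notation $\theta_k$ for the times of Step 2. We prove pathwise that, for each $k$, the first $k$ moves are eventually those of the walk, and that their times converge to $\theta_1,\dots,\theta_k$.

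Assume this for $k$. Let $\widehat X$ be the trajectory of the feedback play with all moves after the $k$-th suppressed. The corresponding trajectories of our plays converge to $\widehat X$ locally uniformly, since they are built from finitely many increments of the same continuous path $\widetilde W$.

Let $\theta\in[\theta_k,\infty]$ be a limit point of the times of their next moves. If $\theta>\theta_{k+1}$, the integral terms in $R^I+R^{II}$ force $g^{w_k}(\widehat X)=0$ on $(\theta_{k+1},\theta)$. However, $\widehat X$ almost surely enters the interior of $A_k$ at times arbitrarily soon after $\theta_{k+1}$. Indeed, its three frozen coordinates are interior to their arcs $\Lambda''$, the coordinate $Z$ increases strictly, and the moving coordinate oscillates to both sides. Hence $\theta\le\theta_{k+1}$.

Along any further subsequence on which the next move is fixed, its slack tends to zero. That move is therefore tight at $\widehat X_\theta$. By Step 2, $\theta=\theta_{k+1}$ and the move is $(w_k,w_{k+1})$. This completes the induction. Fatou's lemma and Step 2 now give (7.8).

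**Step 4. Conclusion.** If I follows $V$ and $\mathbb E\Sigma^{II}_\infty\le H$, then Theorem 3(i) and (7.7) give $J=V^{11}(x_0)+\mathbb ER^{II}_\infty$. By (7.8), the last term is bounded away from zero over all such plays. Together with the symmetric argument, this proves (ii).

For (iii), take $\varepsilon$ small, and let I follow $V$ and II follow $V_\varepsilon$. By (3.3), $\mathbb E\Sigma_T<\infty$. The gain for the new costs is $G_T+\varepsilon\Sigma_T^{II}$. Apply Lemma 2 to $V_\varepsilon$, subtract (7.7), and let $T\to\infty$. Since both solutions are bounded,
$$V^{11}_\varepsilon(x_0)-V^{11}(x_0)\ge\mathbb ER^{II}_\infty+\varepsilon\,\mathbb E\Sigma^{II}_\infty.$$
If the left side were $O(\varepsilon)$ along a sequence $\varepsilon\downarrow0$, then $\mathbb ER^{II}_\infty$ would tend to zero while $\mathbb E\Sigma^{II}_\infty$ stayed bounded. Since $R^I=0$, this contradicts (7.8). The argument for the costs of I is symmetric. $\Box$

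### 7.2 The Hölder exponent

**Theorem 5.** *Let $0<\rho<r<2\rho$ and $a>r/(2\rho)$. There are linear dynamics on $\mathbb R^2$ satisfying (2.1), smooth bounded Lipschitz payoffs, and a state $x_0$ with the following property. If $V_\varepsilon$ is the solution for the symmetric costs $C=1$ and $\chi=2+\varepsilon$, then*
$$\varepsilon^{-a}\big(V^{21}_\varepsilon(x_0)-V_0^{21}(x_0)\big)\longrightarrow+\infty\qquad\text{as }\varepsilon\downarrow0.$$

*Proof.* Choose $\lambda\in(0,\rho)$ with $r/(2\lambda)<a$, and put $\kappa=\sqrt{2(\rho-\lambda)}$. Let $x_0=(0,1)$ and
$$dY_t=\kappa Z_t\mathbf 1_{\{i_t=2\}}\,dW_t,\qquad dZ_t=\lambda Z_t\,dt,$$
$$f^{11}=-f^{12}=2r\cos y,\qquad f^{21}=f^{22}=0.$$

**Step 1.** For $\varepsilon=0$ the solution is
$$V_0^{21}=V_0^{22}=0,\qquad V_0^{11}=-V_0^{12}=\max\{-1,\min\{1,2\cos y\}\}.$$
This map is Lipschitz and $\mathcal K$-valued. In cell $(2,j)$ the process (2.3) vanishes. In cell $(1,j)$ it is deterministic. It increases only when $V_0^{1j}=1=N^{1j}[V_0]$, and decreases only when $V_0^{1j}=-1=M^{1j}[V_0]$.

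**Step 2.** Let $N=\lceil1/\varepsilon\rceil$, and let II follow $V_\varepsilon$. Player I plays at most $N$ rounds of the following kind. In cell $(2,j)$ he waits until $f^{1j}(Y)=2r$ and switches to regime $1$, which freezes $Y$. Immediately after II's next move he returns to regime $2$.

A round from time $s$ to time $s'\le\infty$ earns him
$$-e^{-rs}+2(e^{-rs}-e^{-rs'})+(2+\varepsilon)e^{-rs'}-e^{-rs'}=(e^{-rs}-e^{-rs'})+\varepsilon e^{-rs'}.$$
Every other move of II pays him $2+\varepsilon$. Hence, by Theorem 3(i),
$$V^{21}_\varepsilon(x_0)\ge\mathbb E\Big[r\int_0^\infty e^{-rt}\mathbf 1_{\{i_t=1\}}\,dt+\varepsilon\Sigma^{II}_\infty\Big].\tag{7.9}$$

For small $\varepsilon$, define $T>0$ by $\kappa^2e^{2\lambda T}=36\pi^2N$. By the Dambis–Dubins–Schwarz theorem, $Y_{T+\cdot}-Y_T$ is a Brownian motion run at its quadratic variation, on an enlarged space if necessary. A displacement of size $3\pi$ takes this Brownian motion a mean time $9\pi^2$. With probability at least $1/2$, it therefore completes $N$ successive such displacements within time $18\pi^2N$. We work on this event.

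If I spends at least half of $[T,T+1]$ in regime $1$, the first term in (7.9) is at least $\frac r2e^{-r(T+1)}$.

Otherwise the quadratic variation of $Y$ on $[T,T+1]$ is at least $18\pi^2N$, so $Y$ completes the $N$ displacements. Strictly inside each of them, $\cos Y$ takes both values $\pm1$. Unless I has finished all his rounds, he freezes $Y$ there if II does not move, and the displacement cannot be completed until II does. Every finished round also contains a move of II. Thus II makes at least $N$ moves by time $T+1$, and the second term in (7.9) is at least $e^{-r(T+1)}$.

Consequently, for small $\varepsilon$,
$$V^{21}_\varepsilon(x_0)\ge\tfrac12\min(1,r/2)\,e^{-r(T+1)}\ge K^{-1}\varepsilon^{r/(2\lambda)}.$$
Since $r/(2\lambda)<a$, the theorem follows. $\Box$

**Remark 2.** If $C/\chi$ is irrational, no nonempty closed chain of moves has zero total payment, even when cells are repeated. Theorem 4 includes such ratios. In Theorem 5, no Hölder estimate of order $a$ holds on the irrational values of $\chi$ near $2$ either, since by Theorem 2(ii) it would extend to $\chi=2$.

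**Remark 3.** The game of Theorem 4 has a classical solution, and its feedback controls are admissible in the sense of [2]. Nevertheless (1.1) takes the form $\infty-\infty$. If the payments are merged into one series in order of time, as in [5], that series converges by (7.2) and summation by parts. This convention restores a payoff, but it does not reduce either player's expenditure. It also has no effect on Theorems 4(iii) and 5, which concern the solution of (1.2) itself.
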